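\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Second-order gradient sampling with sharp worst-case\\ oracle complexity under quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order gradient sampling is known to converge to critical points of convex and of max-type functions. We extend this method, keeping its oracle, so that its accumulation points also satisfy a second-order optimality condition in the max-type case. We then bound its worst-case cost. Consider the maximum of $m$ functions of $n$ variables with Lipschitz Hessians, and a minimum with quadratic growth. After entering a ball whose radius depends only on a given bound for the smoothness and growth constants, the method gets within distance $\delta$ of the minimum in $\min(m,n+1)K+O((m+n)^2\sqrt K)$ oracle calls, where $K=\log_2\log_2(1/\delta)$ and the implied constant is absolute. Neither convexity, affine independence nor strict complementarity is required. Conversely, every method, even a randomized one, needs $\min(m,n)K-O(1)$ calls. So the leading constant is optimal for $m\le n$ and within one of the optimum for $m>n$.
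\end{abstract}

\section{Introduction}\label{sec:intro}

Near a nondegenerate minimum of a smooth function, Newton's method reaches accuracy $\delta$ after about
\[
K:=\log_2\log_2(1/\delta)
\]
evaluations of the function and its first two derivatives. For a nonsmooth function $f=\max(f_1,\dots,f_m)$ on $\R^n$ that is given as a black box, such an evaluation reveals the Taylor expansion of just one active $f_i$, without its index. A method therefore has to collect expansions from several points, and it has to find out where to sample them. This raises the question of how many oracle calls it takes to replace one Newton step.

In \cite{G22}, Gebken proposed a gradient sampling method that minimizes the maximum of sampled second-order expansions over small balls, a model that goes back to \cite{LV98}. The main result, \cite[Theorem 13]{G22}, states that all accumulation points are critical if $f$ is convex or of max-type. No rate was proved. Gebken and Ulbrich \cite{GU26a} later obtained local R-superlinear convergence for a related method. With second-order information and quadratic growth, their serious steps attain any order below $3/2$ and cost up to about $m$ oracle calls each, which gives a bound of about $1.71\,mK$ calls. (They also treat higher derivatives, other orders of growth and infinitely many $f_i$. Our complexity results do not cover these.) For quadratic growth, their globalization \cite{GU26b} is shown to reach the fast phase if the active gradients are affinely independent and strict complementarity holds. Under these two conditions, the local method of Lewis and Wylie \cite{LW19} converges $m$-step quadratically, which corresponds to about $mK$ calls. It needs $m$ as an input, as well as an initial point in each smooth region. Other fast methods rely on a $\mathcal{VU}$-decomposition \cite{MS05} or on a sharp minimum with known value \cite{CD24}. With first-order information, linear rates are known for convex piecewise smooth functions with quadratic growth \cite{LZ26}. A lower bound of order $K$ for smooth functions is given in \cite{ASS19}. We are not aware of one that captures the dependence on $m$ and $n$.

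In this article, we construct a deterministic descent method (Algo.~\ref{algo:descent}) that strengthens the theorem of \cite{G22} in two ways. Firstly, for max-type functions its accumulation points $\bar x$ satisfy $f(z)\ge f(\bar x)-O(\|z-\bar x\|^3)$, which excludes strict saddle points (Theorem~\ref{thm:global}). Secondly, near a minimum with quadratic growth it reaches accuracy $\delta$ within
\begin{equation}\label{eq:main}
\min(m,n+1)\,K+C\,(m+n)^2\sqrt K
\end{equation}
oracle calls, with an absolute constant $C$ (Theorem~\ref{thm:upper}). The method does not know $m$. We also show that every method needs $\min(m,n)K-O(1)$ calls, even on convex and nondegenerate problems (Theorem~\ref{thm:lower}).

The bound \eqref{eq:main} is uniform. Neither it nor the ball in which it holds deteriorates when some $f_i$ are almost active or some gradients are almost dependent. This is the main difficulty, because a Newton step for a degenerate problem rests on decisions about activity and rank, and such decisions can be wrong arbitrarily close to the minimum. We show that the correct decisions change at most $2m$ times as the scale decreases. We also show that the result of a long sequence of Newton steps can be verified with $m+1$ calls. Together, these facts confine the cost of all wrong decisions to the second term of \eqref{eq:main}.

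Our results count oracle calls in exact arithmetic and say nothing about runtime. As in \cite{G22,GU26a}, the method solves nonconvex subproblems globally. Moreover, the first term of \eqref{eq:main} only dominates for extremely small $\delta$.

Section~\ref{sec:prelim} fixes the oracle and the assumptions. Section~\ref{sec:sampling} extends the sampling scheme of \cite{G22} to all scales at once. Section~\ref{sec:descent} derives the Newton step and the descent method and proves the upper bound. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $B_\eps(x)$ for the closed ball and $A^+$ for the pseudoinverse. Throughout, $f:\R^n\to\R$ is locally Lipschitz. A point $x$ is \emph{critical} if $0$ lies in the Clarke subdifferential $\partial f(x)$. Local minima are critical, and for a finite maximum of $C^1$ functions, $\partial f(x)$ is the convex hull of the active gradients \cite{C90}.

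An \emph{oracle call} at $y\in\R^n$ returns a polynomial $p_y$ of degree at most two with $p_y(y)=f(y)$. We always assume that the coefficients of $p_y$ are bounded for $y$ in bounded sets. For global convergence we need the following property.

\begin{assum}\label{A1}
There is $\alpha\in\{2,3\}$ such that for every bounded set $X$ there is $M\ge0$ with $p_y(z)\le f(z)+M\|z-y\|^\alpha$ for all $y,z\in X$.
\end{assum}

In \cite{G22}, the polynomial $p_y$ is built from an element of the second-order $0$-jet at $y$. By Lemmas 1, 2 and 4 there, its coefficients are locally bounded, $\nabla p_y(y)$ is a subgradient, and for max-type functions $p_y$ is the Taylor polynomial of an active $C^3$ selection function. So Assumption~\ref{A1} covers both cases of \cite[Theorem 13]{G22}, the convex one with $\alpha=2$ and the max-type one with $\alpha=3$.

Our method has a single parameter $\Lambda\ge1$, and we set
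\[
R:=(3\Lambda)^{-6}.
\]
Global convergence holds for every $\Lambda$. For the complexity bound, $\Lambda$ has to dominate the constants of the problem.

\begin{assum}\label{A2}
There are a point $x^*$ and $C^2$ functions $f_1,\dots,f_m$ such that on $B_{1/\Lambda}(x^*)$,
\begin{enumerate}[label=\textup{(A2.\arabic*)},leftmargin=4em]
\item $f=\max_i f_i$, and $p_y$ is the second-order Taylor polynomial at $y$ of some $f_{i(y)}$ with $f_{i(y)}(y)=f(y)$,
\item $\|\nabla f_i\|\le\Lambda$, $\|\nabla^2f_i\|\le\Lambda$ and $\nabla^2f_i$ is $\Lambda$-Lipschitz for all $i$, and
\item $f(x)\ge f^*+\|x-x^*\|^2/\Lambda$, where $f^*:=f(x^*)$.
\end{enumerate}
\end{assum}

The index $i(y)$ is not available to the method, and the $f_i$ need not be active at $x^*$. For a max-type function, Assumption~\ref{A2} holds at every local minimum with quadratic growth once $\Lambda$ is large enough. By Taylor's theorem, all $y,z\in B_{1/\Lambda}(x^*)$ with $\|z-y\|\le2\eps$ satisfy
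\begin{equation}\label{eq:taylor}
|p_y(z)-f_{i(y)}(z)|\le2\Lambda\eps^3,\qquad\text{and hence}\qquad p_y(z)\le f(z)+2\Lambda\eps^3.
\end{equation}

\section{Sampling the second-order model on all scales}\label{sec:sampling}

For a finite set $W$ of sample points, let $\T^W:=\max_{y\in W}p_y$. The schemes in \cite[Algo.~2]{G22} and \cite[Alg.~4.1]{GU26a} minimize this model over one fixed ball and add the minimizer to $W$ until the model is good enough. Algo.~\ref{algo:sampling} does the same for a whole range of radii. It passes through them in \emph{increasing} order, so that every sample remains valid for all later radii.

\begin{algorithm}[ht]
\caption{Sampling scheme for all scales}\label{algo:sampling}
\begin{algorithmic}[1]
\Require Point $x\in\R^n$, smallest radius $\rho\in(0,R]$.
\State Call the oracle at $x$. Set $W=\{x\}$ and $\eps=\rho$.
\State Compute a minimizer $\bar z$ of $\T^W$ on $B_\eps(x)$ and set $\theta=\T^W(\bar z)$.
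\State If $\theta>f(x)-3\Lambda\eps^3$ and $\eps=R$, \emph{accept} $x$ and return $x^+=x$.
\State If $\theta>f(x)-3\Lambda\eps^3$ and $\eps<R$, set $\eps=\min(2\eps,R)$ and go to Step 2.
\State Call the oracle at $\bar z$. If $f(\bar z)\le\theta+2\Lambda\eps^3$, return $x^+=\bar z$.
\State Add $\bar z$ to $W$ and go to Step 2.
\end{algorithmic}
\end{algorithm}

The scheme either finds descent or bounds the model from below on every scale between $\rho$ and $R$.

\begin{lemma}\label{lem:sampling}
Algo.~\ref{algo:sampling} terminates. If it does not accept $x$, then $f(x^+)\le f(x)-\Lambda\rho^3$. If it accepts $x$, then for every $z$ with $\ell:=\|z-x\|\in[\rho,R]$ there are $\eps\in[\ell,\min(2\ell,R)]$ and $y\in B_\eps(x)$ with
\begin{equation}\label{eq:accept}
p_y(z)>f(x)-3\Lambda\eps^3.
\end{equation}
\end{lemma}

\begin{proof}
Termination follows as in \cite[Theorem 12]{G22}. The functions $f-p_y$, $y\in B_R(x)$, vanish at $y$ and have a common Lipschitz constant on $B_R(x)$. A point $\bar z$ added in Step 6 satisfies $f(\bar z)-p_y(\bar z)>2\Lambda\rho^3$ for all $y\in W$. So the points of $W$ are uniformly separated, and Step 6 is reached finitely often. The number of radii is finite as well.

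A point returned in Step 5 satisfies $f(\bar z)\le\theta+2\Lambda\eps^3\le f(x)-\Lambda\eps^3$. Finally, suppose that $x$ is accepted, and let $\eps$ be the first radius with $\eps\ge\ell$. Then $\eps\le2\ell$. At the end of the work on this radius, we have $W\subseteq B_\eps(x)$ and $\T^W(z)\ge\theta>f(x)-3\Lambda\eps^3$.
\end{proof}

Near $x^*$, the scheme serves two purposes. It is a superlinear step, by the argument of \cite[Lemma 3.2]{GU26a}. It is also a test for the accuracy of a given point, at a cost that does not depend on the number of scales.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{A2} hold and apply Algo.~\ref{algo:sampling} to $x\in B_R(x^*)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item It makes at most $m+1$ oracle calls.
\item If $\|x-x^*\|\le\rho$, then $\|x^+-x^*\|\le\rho^{4/3}$.
\item If $f(x)<f^*+\Lambda\rho^3$, then $x$ is accepted.
\item If $x$ is accepted, then $\|x-x^*\|\le\rho$.
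\end{enumerate}
\end{lemma}

\begin{proof}
All points involved lie in $B_{2R}(x^*)\subseteq B_{1/\Lambda}(x^*)$, and $W\subseteq B_\eps(x)$ holds at all times.

(a) If $i(\bar z)=i(y)$ for some $y\in W$, then $f(\bar z)\le p_y(\bar z)+2\Lambda\eps^3\le\theta+2\Lambda\eps^3$ by \eqref{eq:taylor}, and the algorithm stops in Step 5. So the points of $W$ have distinct indices, and $|W|\le m$.

(b) While $\eps=\rho$, \eqref{eq:taylor} gives $\theta\le\T^W(x^*)\le f^*+2\Lambda\rho^3$. The work on this radius ends with $f(\bar z)\le\theta+2\Lambda\rho^3$ or with $f(x)<\theta+3\Lambda\rho^3$. In both cases $f(x^+)\le f^*+5\Lambda\rho^3$. By (A2.3) and $\rho^{1/3}\le1/(9\Lambda^2)$, we get $\|x^+-x^*\|^2\le5\Lambda^2\rho^3\le\rho^{8/3}$.

(c) Otherwise, Lemma~\ref{lem:sampling} would give $f(x^+)<f^*$.

(d) Suppose that $\ell:=\|x-x^*\|>\rho$. Using \eqref{eq:accept} with $z=x^*$ and \eqref{eq:taylor}, we obtain $\ell^2/\Lambda\le f(x)-f^*\le5\Lambda\eps^3\le40\Lambda\ell^3$. So $\ell\ge1/(40\Lambda^2)>R$, a contradiction.
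\end{proof}

\section{Descent method}\label{sec:descent}

Minimizers of $\T^W$ are not accurate enough for quadratic convergence. For example, take $f(x)=\max(x_1^2-x_2^2/2,\;x_2^2-x_1^2/2)$. Sampling at distance $t$ from the minimum determines the values of general selection functions only up to order $t^3$, and adding $t^3$ to one of the two functions moves the minimum by order $t^{3/2}$. In this section, we first derive a step with error of order $t^2$. We then show that it works on all but a few scales, and finally combine it with Algo.~\ref{algo:sampling}.

\subsection{Newton step}\label{subsec:newton}

Let $V$ be the span of the active gradients at $x^*$, with dimension $r$. Equating $r+1$ suitable active functions gives $r$ equations for $x^*$. They define a manifold with tangent space $V^\perp$ at $x^*$, and $x^*$ is a stationary point of \emph{every} active function on this manifold. Quadratic growth will allow us to select $n-r$ independent equations from these stationarity conditions, one for each new direction.

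The ingredients have precedents. The splitting into $V$ and $V^\perp$ is that of \cite{MS05}. Equating sampled expansions is used in \cite{LW19}, and sampling so that a rank increases is used in \cite{CD24}. Regularizing a degenerate system by a numerical rank decision is known from \cite{IS04} and from deflation \cite{LVZ06}. The sample point in Step 7 of Algo.~\ref{algo:newton} is a second-order correction \cite{F82}.

Algo.~\ref{algo:span} estimates $r$ and collects gradients whose differences approximately span $V$. It makes at most $2n^2+1$ oracle calls, and its output will be reused for many Newton steps.

\begin{algorithm}[ht]
\caption{Estimating the span of the active gradients}\label{algo:span}
\begin{algorithmic}[1]
\Require Point $x$, radius $t>0$, threshold $\eta>0$.
\State Call the oracle at $x$. Set $\xi_0=\nabla p_x(x)$ and $r=0$.
\State If $r=n$, return $\xi_0,\dots,\xi_r$. Otherwise, choose an orthonormal basis of $\{\xi_1-\xi_0,\dots,\xi_r-\xi_0\}^\perp$.
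\State Call the oracle at $y=x+td$ for all $d$ such that $d$ or $-d$ belongs to this basis.
\State If $(\nabla p_y(y)-\xi_0)^\top d>\eta$ for one of them, set $\xi_{r+1}=\nabla p_y(y)$ and $r=r+1$, and go to Step 2. Otherwise, return $\xi_0,\dots,\xi_r$.
\end{algorithmic}
\end{algorithm}

The Newton step is Algo.~\ref{algo:newton}. Its first loop samples polynomials $q_0,\dots,q_r$. With these, we define
\begin{equation}\label{eq:reduced}
\Phi:=(q_1-q_0,\dots,q_r-q_0)^\top,\qquad A:=D\Phi(x),\qquad \hat p(z):=p(z)-\nabla p(x)^\top A^+\Phi(z)
\end{equation}
for any quadratic polynomial $p$. (For $r=0$, all terms containing $\Phi$ are omitted.) Then $\hat p$ is quadratic, and $\nabla\hat p(x)$ is the orthogonal projection of $\nabla p(x)$ onto $\ker A$. Algo.~\ref{algo:newton} never makes more than $n+1$ oracle calls.

\begin{algorithm}[ht]
\caption{Newton step}\label{algo:newton}
\begin{algorithmic}[1]
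\Require Point $x$, radius $t>0$, output $\xi_0,\dots,\xi_r$ of Algo.~\ref{algo:span}.
\State Call the oracle at $x$. Set $q_0=p_x$ and $g_0=\nabla q_0(x)$.
\State For $l=1,\dots,r$, do Steps 3 and 4.
\State \quad Let $P$ be the orthogonal projector onto $\{g_1-g_0,\dots,g_{l-1}-g_0\}^\perp$. Let $d$ be the longest of the vectors $P(\xi_k-g_0)$, $0\le k\le r$, scaled to unit length.
\State \quad Call the oracle at $x+td$. Set $q_l=p_{x+td}$ and $g_l=\nabla q_l(x)$.
\State Set $S=\{q_0,\dots,q_r\}$, $E=A$ and $e=\Phi(x)$. Repeat Steps 6 to 9 exactly $n-r$ times.
\State \quad Choose a unit vector $d\in\ker E$.
\State \quad If no $p\in S$ satisfies $d^\top\nabla^2\hat p\,d\ge1/\Lambda$, call the oracle at $y=x+td-A^+\Phi(x+td)$ and add $p_y$ to $S$.
\State \quad Choose $p\in S$ with $d^\top\nabla^2\hat p\,d\ge1/\Lambda$. If there is none, \emph{fail}.
\State \quad Append the row $d^\top\nabla^2\hat p$ to $E$ and the entry $d^\top\nabla\hat p(x)$ to $e$.
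\State If $E$ is singular, \emph{fail}. Otherwise, return $x-E^{-1}e$.
\end{algorithmic}
\end{algorithm}

We group the Newton steps into phases that correspond to the accuracies
\[
\rho_j:=R^{2^{j^2}},\quad j\ge0,\qquad\text{so that}\qquad\rho_0=R,\quad\rho_{j+1}=\rho_j^{2^{2j+1}}.
\]
For $j\ge1$, the \emph{$j$-th Newton phase} from a point $z^0$ uses
\begin{equation}\label{eq:parameters}
\eta:=\frac{\rho_{j-1}}{4n},\qquad\sigma:=\rho_j^{1/4},\qquad t_k:=\sigma^{2+2^k}.
\end{equation}
It runs Algo.~\ref{algo:span} once with input $(z^0,t_0,\eta)$. For $k=0,\dots,2j+4$, it then computes $z^{k+1}$ by Algo.~\ref{algo:newton} with point $z^k$ and radius $t_k$. Its result is $z^{2j+5}$, unless one of the steps fails.

\subsection{Stable scales}\label{subsec:stable}

Let Assumption~\ref{A2} hold and write $a_i:=\nabla f_i(x^*)$. At a finite resolution, a method cannot distinguish active from almost active functions, or dependent from almost dependent gradients. We therefore define
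\begin{align*}
I_j&:=\{i: f_i(x^*)\ge f^*-\rho_j\},\\
r_j&:=\min\{\dim V: V\text{ is a linear subspace with }\dist(a_i,V)\le\rho_j\text{ for all }i\in I_j\}.
\end{align*}
We call $j\ge1$ \emph{stable} if $(I_{j-1},r_{j-1})=(I_{j+2},r_{j+2})$. Although $r_j$ can move in both directions, there are few unstable indices. (The count is similar in spirit to that of the crossover events in \cite{VY96}.)

\begin{lemma}\label{lem:stable}
Under Assumption~\ref{A2}, at most $6m$ indices $j\ge1$ are not stable.
\end{lemma}

\begin{proof}
Clearly $I_{j+1}\subseteq I_j$ and $0\le r_j\le|I_j|$. Take a subspace that attains $r_{j+1}$ and enlarge it by the $a_i$ with $i\in I_j\setminus I_{j+1}$. This shows $r_j\le r_{j+1}+|I_j|-|I_{j+1}|$. So both $|I_j|$ and $|I_j|-r_j$ are non-increasing sequences in $\{0,\dots,m\}$, and $(I_j,r_j)$ changes at most $2m$ times. Each change makes at most three indices unstable.
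\end{proof}

On stable scales, the Newton phase converges quadratically and never samples a selection function twice in one step.

\begin{lemma}\label{lem:newton}
There is an absolute constant $c_0\ge2$ with the following property. Let Assumption~\ref{A2} hold, let $j\ge c_0n$ be stable and let $\|z^0-x^*\|\le\rho_j$. Then no step of the $j$-th Newton phase fails, each step makes at most $\min(m,n+1)$ oracle calls, and $\|z^{2j+5}-x^*\|\le\rho_{j+1}^4$.
\end{lemma}

\begin{proof}
\textbf{Part 1 (conventions):} We write $X\lesssim Y$ if $X\le\eta^{-cn^c}Y$ for an absolute constant $c$, and $\calO(Y)$ for a quantity whose norm is $\lesssim Y$. Since $2,n,\Lambda\le1/\eta$, these factors are absorbed. The proof uses finitely many constants $c$, and none of them depends on $c_0$ or on a loop index.

As $j\ge n+1$, we have $\rho_{j-1}\le1/(4n)$. Hence $\rho_{j-1}^2\le\eta$ and $\sigma\le\eta^{4^{j-2}}$. We can therefore fix $c_0$ so large that each term $\calO(\sigma)$ below is less than a quarter of each quantity below that is $\gtrsim1$.

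We will use the following fact for a matrix $G$ with $k\le n$ rows:
\begin{equation}\label{eq:pivot}
\begin{gathered}
\text{If every row has norm $\lesssim1$ and distance $\gtrsim1$ from the span of the preceding rows,}\\
\text{then $G$ has rank $k$ and $\|G^+\|\lesssim1$.}
\end{gathered}
\end{equation}
Indeed, let the norms be at most $\beta$ and the distances at least $1/\beta$, with $\beta\ge1$. The product of the singular values equals the product of the distances, and the largest singular value is at most $\sqrt n\beta$. So the smallest one is at least $(n\beta^2)^{-n}$.

\textbf{Part 2 (samples):} Let $I:=I_{j-1}=I_{j+2}$ and $\bar r:=r_{j-1}=r_{j+2}$. Fix a subspace $V$ of dimension $\bar r$ with $\dist(a_i,V)\le\rho_{j+2}$ for $i\in I$. Let $t$ be one of $t_0,\dots,t_{2j+4}$. Then $t\le\sigma$ and $t\ge\rho_j^{1/2}\rho_{j+1}^2\ge\rho_{j+1}^3$, so $\rho_{j+2}\le t^3$.

Let $y\in B_{3t}(x^*)$. For $i\notin I$ we have $f_i(y)<f^*-\rho_{j-1}+3\Lambda t<f(y)$, so $i(y)\in I$. Taylor's theorem gives, for $p=p_y$ and $i=i(y)$,
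\begin{equation}\label{eq:sample}
\begin{gathered}
|p(x^*)-f^*|\lesssim t^3,\qquad\|\nabla p(x^*)-a_i\|\lesssim t^2,\\
\dist(\nabla p(x^*),V)\lesssim t^2,\qquad\|\nabla^2p-\nabla^2f_i(x^*)\|\lesssim t.
\end{gathered}
\end{equation}
In particular, $\nabla p=a_i+\calO(t)$ on $B_{3t}(x^*)$. From now on, let $x$ be a point with
\begin{equation}\label{eq:close}
\|x-x^*\|\le\sigma t.
\end{equation}
This holds for $(x,t)=(z^0,t_0)$, since $\sigma t_0=\rho_j$. For a unit vector $d$ and $i\in I$, we have $f_i(x+td)=f^*+t\,a_i^\top d+\calO(\sigma t)$. The oracle selects a largest function, so
\begin{equation}\label{eq:support}
a_{i(x+td)}^\top d\ge a_i^\top d-\calO(\sigma)\qquad\forall i\in I.
\end{equation}

\textbf{Part 3 (Algo.~\ref{algo:span} ends with $r=\bar r$):} Each $\xi_k$ is within $\calO(\sigma)$ of some $a_i$ with $i\in I$. Let $D$ be the matrix with rows $(\xi_k-\xi_0)^\top$, $1\le k\le r$. By Step 4 and \eqref{eq:pivot}, it has rank $r$ and $\|D^+\|\lesssim1$. It is within $\calO(\sigma)$ of a matrix with rows in $V$, which must then have rank $r$ as well. Hence $r\le\bar r$.

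Suppose that $r<\bar r$. Let $P$ be the orthogonal projector onto $\ker D$ and let $\gamma:=\max_{i\in I}\|P(a_i-\xi_0)\|$. Since $x^*$ is critical, $0\in\conv\{a_i:i\in I\}$. Thus $\|P\xi_0\|\le\gamma$, and $\|Pa_i\|\le2\gamma$ for all $i\in I$. As $r<r_{j-1}$, this forces $2\gamma>\rho_{j-1}=4n\eta$. So one of the directions $d$ in the last pass satisfies $(a_i-\xi_0)^\top d\ge\gamma/\sqrt n\ge2\eta$ for some $i\in I$. By \eqref{eq:support}, the inequality in Step 4 holds for this $d$, and the algorithm would not have stopped.

In Parts 4 to 7, we consider Algo.~\ref{algo:newton} for $(x,t)$ satisfying \eqref{eq:close}.

\textbf{Part 4 (first loop):} In pass $l$, the kernel of $P$ has dimension less than $r$. So the row space of $D$ contains a unit vector $v$ with $Pv=v$. Since $\|Dv\|\gtrsim1$, we have $|(\xi_k-\xi_0)^\top v|\gtrsim1$ for some $k$, and hence $\max_k\|P(\xi_k-g_0)\|\gtrsim1$. For the maximizing $k$, this norm equals $(\xi_k-g_0)^\top d$. Now \eqref{eq:support} yields
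\[
(g_l-g_0)^\top d\ge(\xi_k-g_0)^\top d-\calO(\sigma)\gtrsim1,
\]
with a bound that is independent of $l$. On the other hand, $(g_{l'}-g_0)^\top d=0$ for $l'<l$. By \eqref{eq:pivot}, $A$ has rank $r$ and $\|A^+\|\lesssim1$. Moreover, $q_l$ and $q_{l'}$ stem from different selection functions, since otherwise $g_l-g_{l'}=\calO(t)$.

\textbf{Part 5 (the polynomials $\hat p$):} Let $\Pi$ be the orthogonal projector onto $V$. By \eqref{eq:sample}, $\|A-A\Pi\|\lesssim t$. So $A\Pi$ has rank $r$, its row space is $V$, and $\|(A\Pi)^+\|\lesssim1$. Every unit vector $d\in\ker A$ therefore satisfies
\[
\|\Pi d\|=\|(A\Pi)^+(A\Pi-A)d\|\lesssim t.
\]
Let $p=p_y$ with $y\in B_{3t}(x^*)$. Since $\dist(\nabla p(x),V)\lesssim t$, it follows that $|d^\top\nabla p(x)|\lesssim t$ for all such $d$. This means $\|\nabla\hat p(x)\|\lesssim t$, and as $\|\nabla^2\hat p\|\lesssim1$, also $\|\nabla\hat p(x^*)\|\lesssim t$.

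Furthermore, $\hat p$ is a linear combination of sampled polynomials with coefficients $\calO(1)$, so $\dist(\nabla\hat p(x^*),V)\lesssim t^2$ by \eqref{eq:sample}. Splitting $d$ into $\Pi d$ and $d-\Pi d$, we arrive at
\begin{equation}\label{eq:residual}
\|\nabla\hat p(x^*)\|\lesssim t\qquad\text{and}\qquad|d^\top\nabla\hat p(x^*)|\lesssim t^2\quad\text{for all unit }d\in\ker A.
\end{equation}

\textbf{Part 6 (second loop):} Suppose that the oracle is called in Step 7, and let $w:=x+td$. Note that $Ad=0$. By \eqref{eq:sample} and \eqref{eq:close}, $\Phi(x^*)=\calO(t^3)$ and $\Phi(x)=\calO(\sigma t)$. Hence $\Phi(w)=\Phi(x)+\calO(t^2)=\calO(\sigma t)$ and $y-w=\calO(\sigma t)$. Since $A(y-w)=-\Phi(w)$, we get
\[
y-x^*=td+\calO(\sigma t),\qquad\Phi(y)=\Phi(w)+A(y-w)+\calO(t\|y-w\|)=\calO(\sigma t^2).
\]
In particular, $y\in B_{3t}(x^*)$. For $p=p_y$ we thus have $\hat p(y)=f(y)+\calO(\sigma t^2)$ and $\hat p(x^*)=f^*+\calO(t^3)$. Expanding $\hat p$ at $x^*$ and using (A2.3) and \eqref{eq:residual} gives
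\[
\frac{t^2}{\Lambda}-\calO(\sigma t^2)\le f(y)-f^*=\frac{t^2}{2}\,d^\top\nabla^2\hat p\,d+\calO(\sigma t^2).
\]
So $d^\top\nabla^2\hat p\,d\ge3/(2\Lambda)$, and Step 8 does not fail.

If an earlier $q\in S$ stemmed from the same selection function as $p$, then \eqref{eq:reduced} and \eqref{eq:sample} would give $\nabla^2\hat q=\nabla^2\hat p+\calO(t)$. Then $d^\top\nabla^2\hat q\,d\ge1/\Lambda$, and the oracle would not have been called. Together with Part 4, this shows that all calls of the step return different selection functions. So there are at most $\min(m,n+1)$ of them.

\textbf{Part 7 (accuracy):} A row appended in Step 9 has norm $\lesssim1$. Its inner product with $d$ is at least $1/\Lambda$, and $d$ is orthogonal to all preceding rows. By Part 4 and \eqref{eq:pivot}, the final matrix $E$ is invertible with $\|E^{-1}\|\lesssim1$.

The first $r$ entries of $e+E(x^*-x)$ form the vector $\Phi(x^*)+\calO(\|x-x^*\|^2)=\calO(t^2)$. Since each $\hat p$ is quadratic, the remaining entries are of the form $d^\top\nabla\hat p(x^*)$, which is $\calO(t^2)$ by \eqref{eq:residual}. Consequently,
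\[
\|x-E^{-1}e-x^*\|\le\|E^{-1}\|\,\|e+E(x^*-x)\|\le t^2/\sigma.
\]
Since $t_k^2/\sigma=\sigma t_{k+1}$, induction gives $\|z^k-x^*\|\le\sigma t_k$ for all $k\le2j+5$. Finally, $\sigma t_{2j+5}\le\sigma^{2^{2j+5}}=\rho_{j+1}^4$.
\end{proof}

\subsection{Complete algorithm}\label{subsec:complete}

The method cannot know which indices are stable. It therefore attempts a Newton phase in every iteration $j\ge1$ and tests the result with Algo.~\ref{algo:sampling}. If the test fails, it covers the same range of scales with slower steps. This is Algo.~\ref{algo:descent}.

\begin{algorithm}[ht]
\caption{Descent method}\label{algo:descent}
\begin{algorithmic}[1]
\Require Initial point $x^0\in\R^n$, parameter $\Lambda\ge1$.
\State Set $j=0$ and go to Step 4.
\State Run the $j$-th Newton phase from $x^j$. If it yields a point $z$ with $\|z-x^j\|\le2\rho_j$ and $f(z)<f(x^j)$, set $x=z$. Otherwise, set $x=x^j$.
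\State Apply Algo.~\ref{algo:sampling} to $(x,\rho_{j+1})$. If $x$ is accepted, go to Step 6.
\State Set $x=x^j$. For $k=0,\dots,6j+8$, apply Algo.~\ref{algo:sampling} to $(x,\rho_j^{(4/3)^k})$ and set $x=x^+$.
\State Apply Algo.~\ref{algo:sampling} to $(x,\rho_{j+1})$ and set $x=x^+$. Repeat this until $x$ is accepted.
\State Set $x^{j+1}=x$ and $j=j+1$, and go to Step 2.
\end{algorithmic}
\end{algorithm}

By construction, $(f(x^j))_j$ is non-increasing, and each $x^j$ with $j\ge1$ has been accepted with smallest radius $\rho_j$. These two properties are all that is needed for global convergence.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{A1} hold, let $\Lambda\ge1$ be arbitrary and let $\{x:f(x)\le f(x^0)\}$ be bounded. Then Algo.~\ref{algo:descent} generates an infinite, bounded sequence $(x^j)_j$. There is $M'>0$ such that every accumulation point $\bar x$ satisfies $f(x^j)\to f(\bar x)$ and
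\begin{equation}\label{eq:secondorder}
f(z)\ge f(\bar x)-M'\|z-\bar x\|^\alpha\qquad\forall z\in B_R(\bar x).
\end{equation}
In particular, $\bar x$ is critical.
\end{theorem}

\begin{proof}
The level set is compact, so $f$ is bounded below and Step 5 is finite by Lemma~\ref{lem:sampling}. Hence $(x^j)_j$ is infinite and bounded, and $f(x^j)\to f(\bar x)$ by monotonicity.

Let $M$ be the constant of Assumption~\ref{A1} for the closed $R$-neighborhood of the level set, and let $0<\|z-\bar x\|<R$. Along a subsequence converging to $\bar x$, the distance $\ell:=\|z-x^j\|$ eventually lies in $[\rho_j,R]$. The point $y$ in \eqref{eq:accept} satisfies $\|z-y\|\le4\ell$, so
\[
f(z)\ge p_y(z)-M(4\ell)^\alpha\ge f(x^j)-(24\Lambda+64M)\,\ell^\alpha.
\]
Passing to the limit and using the continuity of $f$ gives \eqref{eq:secondorder}. As $\alpha>1$, all Clarke directional derivatives at $\bar x$ are nonnegative, so $0\in\partial f(\bar x)$.
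\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{A2} hold and suppose that an iterate $x^l$ of Algo.~\ref{algo:descent} lies in $B_R(x^*)$. Then $\|x^j-x^*\|\le\rho_j$ for all $j\ge l$. For every $\delta\in(0,1/4]$ and $K=\log_2\log_2(1/\delta)$, the method reaches an iterate in $B_\delta(x^*)$ after at most
\[
\min(m,n+1)\,K+C\,(m+n)^2\sqrt K
\]
further oracle calls.
\end{theorem}

\begin{proof}
\textbf{Part 1 (accuracy):} We have $\|x^l-x^*\|\le\rho_l$, by assumption if $l=0$ and by Lemma~\ref{lem:local}(d) otherwise. Suppose that $\|x^j-x^*\|\le\rho_j$. For $j\ge1$, the point $x$ of Step 2 lies in $B_{3\rho_j}(x^*)\subseteq B_R(x^*)$. If it is accepted in Step 3, then $\|x^{j+1}-x^*\|\le\rho_{j+1}$ by Lemma~\ref{lem:local}(d).

Otherwise, and for $j=0$, Step 4 is executed. By Lemma~\ref{lem:local}(b) and $(4/3)^3>2$, it ends with
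\[
\|x-x^*\|\le\rho_j^{(4/3)^{6j+9}}\le\rho_j^{2^{2j+3}}=\rho_{j+1}^4.
\]
Then $f(x)\le f^*+\Lambda\rho_{j+1}^4$. By Lemma~\ref{lem:local}(c), Step 5 accepts $x$ at the first attempt, and again $\|x^{j+1}-x^*\|\le\rho_{j+1}$.

\textbf{Part 2 (cost of one iteration):} Let $s:=\min(m,n+1)$. Call an iteration $j\ge l$ \emph{good} if $j$ is stable and $j\ge c_0n$. In a good iteration, Lemma~\ref{lem:newton} gives $\|z-x^*\|\le\rho_{j+1}^4$. Hence $\|z-x^j\|\le2\rho_j$ and $f(x)\le f(z)\le f^*+\Lambda\rho_{j+1}^4$, so $x$ is accepted in Step 3. Counting the Newton steps, Algo.~\ref{algo:span}, the evaluation of $f(z)$ and the test, a good iteration makes at most
\[
(2j+5)\,s+2n^2+m+3
\]
calls. By Part 1 and Lemma~\ref{lem:local}(a), any other iteration exceeds this number by at most $(2j+5)(n+1)+(6j+10)(m+1)$.

\textbf{Part 3 (total cost):} Let $J:=\lceil\sqrt K\rceil$, so that $\rho_J\le2^{-2^K}=\delta$. By Lemma~\ref{lem:stable}, at most $6m+c_0n+1$ iterations are not good. Since $\sum_{j=0}^{J-1}(2j+5)=J^2+4J$, the iterations $l\le j<J$ make at most $sJ^2+C_1(m+n)^2J$ calls, with an absolute constant $C_1$. The claim follows from $J\le\sqrt K+1$ and $K\ge1$.
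\end{proof}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item The method of \cite{G22} need not satisfy \eqref{eq:secondorder} with $\alpha=3$. For $f(x)=|x_1|-x_2^2+x_2^4$ and $x^0=0$, the largest decrease in $B_\eps(0)$ is at most $\eps^2$. So that method stays at the saddle point whenever its parameters satisfy $c\tau_j>\eps_j$ for all $j$.
\item For convex functions, the count becomes global. Let Assumption~\ref{A2} hold, with (A2.1) and (A2.2) valid on the closed $R$-neighborhood of the level set as well. Then iteration $0$ makes at most $(m+1)(10+(f(x^0)-f^*)/(\Lambda R^6))$ calls, and it ends with $x^1\in B_R(x^*)$. Otherwise, by convexity and (A2.3), moving a distance $R$ from $x^1$ towards $x^*$ would decrease $f$ by at least $R^2/\Lambda>5\Lambda R^3$, contradicting \eqref{eq:taylor} and \eqref{eq:accept}.
\end{enumerate}
\end{remark}

The next example shows that no result like Theorem~\ref{thm:upper} holds for general piecewise smooth functions.

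\begin{example}
Let $\rho:=\sqrt{\delta/3}\le R$ and $x^*\in[-\rho,\rho]$, and consider
\[
f:\R\to\R,\qquad f(x)=\min\bigl(x^2+\rho^2,\;2(x-x^*)^2+|x-x^*|\bigr).
\]
This function has three quadratic selection functions, and (A2.2) and (A2.3) hold with $\Lambda=4$. If $|x-x^*|>\delta$, then the second term exceeds $2(x-x^*)^2+2(x^*)^2+\rho^2\ge x^2+\rho^2$. So the answers of the oracle do not depend on $x^*$ until it is called in $B_\delta(x^*)$. Fewer than $\rho/\delta$ intervals of length $2\delta$ cannot cover $[-\rho,\rho]$. Hence every deterministic method needs at least $(3\delta)^{-1/2}$ calls for some $x^*$.
\end{example}

\section{Lower bound}\label{sec:lower}

By a \emph{method} we now mean any sequence of measurable maps that assign the next query point to a random seed and an arbitrary list of previous answers. Let $N(\delta)$ be the index of the first query in $B_\delta(x^*)$. (A method that outputs a point without querying it can do so with one more call.)

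Hiding the minimum in nested intervals is a classical device \cite{NY83}. In our construction, the position of each interval depends on all selection functions, so each of them has to be sampled in the preceding interval.

\begin{theorem}\label{thm:lower}
Let $\nu:=\min(m,n)$ and $\Lambda\ge128\nu^2$. There is a constant $C'=C'(\nu,\Lambda)$ with the following property. For every method there is a maximum $f$ of $\nu$ convex $C^3$ functions that satisfies Assumption~\ref{A2} with $x^*\in B_R(0)$ and for which, with probability at least $1/2$,
\[
N(\delta)\ge\nu\log_2\log_2(1/\delta)-C'\qquad\forall\delta\in(0,1/4].
\]
\end{theorem}

\begin{proof}
\textbf{Part 1 (construction):} Fix $\varphi\in C^\infty(\R)$ with support in $[-1,1]$ and $\varphi(u)=u$ on $[-1/2,1/2]$. Choose $\beta\in(0,1/4]$ with $4\beta|\varphi^{(k)}|\le1$ for $k=0,\dots,3$. For $l\ge0$ let
\[
\beta_l:=2^{-l}\beta,\qquad N_l:=\nu(l+1),\qquad\pi_l:=\frac{2^{-l-2}}{N_l\,\nu^{N_l+1}},\qquad h_0:=R,\qquad h_{l+1}:=\pi_l\beta_lh_l^2.
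\]
Let $\omega_{i,l}$, $1\le i\le\nu$, $l\ge0$, be independent and uniform on $[-1,1]$, and let $\bar\omega_l$ be their mean over $i$. Set $u_0:=0$, $u_{l+1}:=u_l+\beta_lh_l^2\bar\omega_l$ and $Q_l:=[u_l-h_l,u_l+h_l]$. Since $|u_{l+1}-u_l|+h_{l+1}\le h_l/2$, each $Q_{l+1}$ lies in the middle half of $Q_l$, and so does $u^*:=\lim_lu_l$. Define
\begin{equation}\label{eq:psi}
\psi_i(u):=\frac{u^2}{2}-\sum_{l\ge0}\beta_lh_l^3\,\omega_{i,l}\,\varphi\Bigl(\frac{u-u_l}{h_l}\Bigr).
\end{equation}
The series and its first three derivatives converge uniformly. The series is bounded by $R^3/2$ and these derivatives by $1/2$. So $\psi_i$ is $C^3$ with $\psi_i''\ge1/2$. The mean $\bar\psi$ of the $\psi_i$ satisfies $\bar\psi'(u^*)=u^*-\sum_l\beta_lh_l^2\bar\omega_l=0$.

Write $x=(u,v,w)\in\R\times\R^{\nu-1}\times\R^{n-\nu}$. Let $b_i(v):=v_i$ for $i<\nu$ and $b_\nu(v):=-\sum_{i<\nu}v_i$, and set
\[
f_i(x):=\psi_i(u)+b_i(v)+\|w\|^2,\qquad f:=\max_{i\le\nu}f_i.
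\]
The oracle uses the smallest active index.

\textbf{Part 2 (Assumption~\ref{A2}):} There is a unique $v^*$ with $\psi_i(u^*)+b_i(v^*)=\bar\psi(u^*)$ for all $i$. Let $x^*:=(u^*,v^*,0)$. Then $\|x^*\|\le R/2+\sqrt\nu R^3\le R$, and (A2.1) and (A2.2) follow from Part 1.

The numbers $\psi_i(u)-\bar\psi(u)+b_i(v)$ have sum zero and differ from $b_i(v-v^*)$ by at most $|u-u^*|$. Since the $b_i$ also have sum zero, $\max_ib_i(v-v^*)\ge\|v-v^*\|/(2\nu)$. Therefore
\[
f(x)-f(x^*)\ge\frac{(u-u^*)^2}{4}+\|w\|^2+\max\Bigl(0,\;\frac{\|v-v^*\|}{2\nu}-|u-u^*|\Bigr).
\]
If $\|v-v^*\|\ge4\nu|u-u^*|$, the last term is at least $\|v-v^*\|/(4\nu)$. Otherwise, $(u-u^*)^2/8\ge\|v-v^*\|^2/(128\nu^2)$. In both cases $f(x)-f(x^*)\ge\|x-x^*\|^2/(128\nu^2)$ on $B_1(x^*)$, which proves (A2.3).

\textbf{Part 3 (each interval costs $\nu$ calls):} Let $T_l\in\{1,2,\dots,\infty\}$ be the index of the first query whose $u$-coordinate lies in $Q_l$. Let $\mathcal E_l$ be the event that $T_{l+1}\le N_l$ and $T_{l+1}<T_l+\nu$. We claim that it has probability at most $2^{-l-2}$.

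Suppose that $\mathcal E_l$ occurs. Let $k:=T_{l+1}$, and let $i_1,\dots,i_{k-1}$ be the indices used in the first $k-1$ answers. None of the first $k-1$ queries has its $u$-coordinate in $Q_{l+1}$, and fewer than $\nu$ have it in $Q_l$. So some index $i$ was not used for any of the latter. Let $\tilde f_1,\dots,\tilde f_\nu$ arise by deleting from \eqref{eq:psi} all terms of levels above $l$ and the term containing $\omega_{i,l}$. Then the first $k-1$ answers are the Taylor polynomials of $\tilde f_{i_1},\dots,\tilde f_{i_{k-1}}$ at the respective queries.

Now fix any tuple $(k,i,i_1,\dots,i_{k-1})$ with $k\le N_l$. Let $Y$ be the $u$-coordinate of the $k$-th query when the method is given these Taylor polynomials, whether or not the indices are active. Then $Y$ and $u_l$ are functions of the seed and of the variables other than $\omega_{i,l}$. Conditionally on those, $u_{l+1}$ is uniform on an interval of length $2\beta_lh_l^2/\nu$. So $Y\in Q_{l+1}$ has probability at most $\nu\pi_l$. There are at most $N_l\nu^{N_l}$ tuples, and on $\mathcal E_l$ we have $Y\in Q_{l+1}$ for one of them. This proves the claim.

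\textbf{Part 4 (conclusion):} With probability at least $1/2$, no $\mathcal E_l$ occurs. By Fubini's theorem, we can fix the $\omega_{i,l}$ such that this holds with probability at least $1/2$ over the seed. In that case, $T_0\ge1$ and induction give $T_l>\nu l$ for all $l$. Hence the first $\nu l$ queries have distance greater than $h_l/2$ from $x^*$.

We have $\log_2(1/h_{l+1})\le2\log_2(1/h_l)+C_2(l+1)$, where $C_2$ depends only on $\nu$. Dividing by $2^{l+1}$ and summing gives $\log_2(2/h_l)\le C_32^l$ with $C_3=C_3(\nu,\Lambda)$. Let $l:=\lfloor\log_2\log_2(1/\delta)-\log_2C_3\rfloor$. If $l\ge0$, then $\delta\le h_l/2$ and thus $N(\delta)>\nu l$. For $l<0$, the last inequality is trivial.
\end{proof}

The functions in this proof have affinely independent gradients, and all multipliers at $x^*$ equal $1/\nu$. Every active $f_i$ is the only active function at points arbitrarily nearby, so the oracle is of the type used in \cite{G22}. For $m\le n$, the leading term $mK$ is therefore the same for convex, nondegenerate problems as for all problems satisfying Assumption~\ref{A2}.

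\section{Conclusion}\label{sec:conclusion}

We extended second-order gradient sampling to a method that keeps the global convergence of \cite{G22} and reaches second-order points of max-type functions. Near a minimum with quadratic growth, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case oracle complexity is $(m+o(1))\log_2\log_2(1/\delta)$ if $m\le n$. If $m>n$, the leading constant lies between $n$ and $n+1$. Several questions remain open:
\begin{itemize}
\item We did not determine the exact leading constant for $m>n$.
\item The term $\sqrt K$ balances the cost of testing against the Newton steps that are lost when a test fails. We do not know whether it is necessary.
\item The complexity bound requires a valid parameter $\Lambda$. An adaptive choice with the same guarantee would be desirable.
\item Algo.~\ref{algo:newton} only uses linear algebra, whereas Algo.~\ref{algo:sampling} needs global solutions of nonconvex subproblems. A cheaper test would be a first step towards a practical implementation.
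\end{itemize}

\end{document}
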